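\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Sharp Thresholds for Singular Control MFGs under Uncertainty]{Stationary Mean-Field Games of Singular Control under Knightian Uncertainty: Sharp Existence and Uniqueness Thresholds for Affine Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study barrier equilibria of the stationary mean-field game of singular control introduced by Ferrari and Tzouanas, where consistency is imposed under the worst-case measure. The state is a diffusion with an entrance-type boundary at zero, and the net yield is single-peaked. At every positive level of ambiguity, we show that the usual monotonicity of the marginal profit guarantees neither existence nor uniqueness. We then find what replaces it for affine drift, linear volatility and a constant reward of control, under shape conditions on the profit and on the aggregator. Suppose that the marginal profit decays no faster than $t^{-k}$ when the state and the mean-field parameter are both multiplied by $t$. Then, at every level of ambiguity, an equilibrium exists if $k<3$ and is unique if $k\le2$. Both thresholds are sharp in this class. The isoelastic benchmark of Ferrari and Tzouanas has $k=2$. We prove that its equilibrium is continuously differentiable in the ambiguity level, down to zero, and we compute its exact asymptotics for large ambiguity.
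\end{abstract}

\maketitle

\subsection*{Keywords:} stationary mean-field games; singular control; model uncertainty; ergodic criterion; multiple equilibria; critical exponents.
\subsection*{MSC subject classification:} 91A16, 49N80, 93E20, 60J60, 35R35.

\section{Introduction}

Mean-field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang et al.\ \cite{HMC}, describe a large population through one agent who responds optimally to a distribution that her own behavior must reproduce. In stationary games with scalar interaction, the distribution enters the profit $\pi(x,\theta)$ through an index $\theta$, and equilibria are the fixed points of a map $\T$ on the half-line. For singular controls there is a well-established route to uniqueness (see Cao et al.\ \cite{CDF}). If $\pi_{x\theta}<0$, a larger index lowers the optimal barrier. This lowers the stationary distribution, so $\T$ is nonincreasing.

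Ferrari and Tzouanas \cite{FT} added Knightian uncertainty to this picture. Nature distorts the drift at an entropic price $1/\epsilon$, in the manner of Hansen and Sargent \cite{HS}, and the index is computed under the worst-case measure. Their main result, \cite[Theorem 4.2]{FT}, asserts that $\T$ has exactly one fixed point for every $\epsilon\ge0$, and its proof follows the route above.

Ambiguity, however, brings a second force into play. When $\theta$ grows, Nature gains less from depressing the state and distorts the drift less. The barrier goes down, but the worst-case drift goes up. This paper determines the balance between the two forces.

\subsection{Our Results}
We consider equilibria in barrier controls. Throughout, zero is a boundary of entrance type (Assumption \ref{A:sde}) and the net yield is single-peaked (Assumption \ref{A:ell}). The second condition is taken from \cite{FT}. The first is stronger than the boundary condition used there: it covers the mean-reverting benchmark of \cite{FT}, but not the Verhulst--Pearl diffusion.

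We begin with general diffusions. Proposition \ref{P:sens} gives an exact formula for the derivative of $\T$, with one term for each force. Theorem \ref{T:gen} proves existence under two bounds on the data, with no concavity in $x$ and no monotonicity or Lipschitz condition in $\theta$. It also proves uniqueness for small $\epsilon$ when the data are smooth and monotone. For a given $\epsilon>0$, monotonicity alone is not enough: Theorem \ref{T:fail} produces profits with $\pi_{x\theta}<0$ and a continuum of equilibria, and others with none. This affects \cite[Theorem 4.2]{FT}. Two of its hypotheses are incompatible as stated, and its conclusion fails when either one is relaxed (Remark \ref{R:FT}).

Our main result, Theorem \ref{T:main}, holds at all levels of ambiguity. It concerns the dynamics
\[
dX_t=(\kappa-\alpha X_t)dt+\sigma_0X_tdW_t-d\xi_t
\]
with a constant reward of control, and the class of concave profits and subhomogeneous aggregators in Assumption \ref{A:aff}. The relevant condition is
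\begin{equation}\label{Hk}
x\pi_{xx}+\theta\pi_{x\theta}\ge-k\,\pi_x \quad\text{on }(0,\infty)^2. \tag{$H_k$}
\end{equation}
It says that $t^k\pi_x(tx,t\theta)$ is nondecreasing in $t$. For every $\epsilon\ge0$, an equilibrium exists if $k<3$ and is unique if $k\le2$. Neither threshold can be improved at any $\epsilon>0$: the class contains games with $k=3$ and no equilibrium and, for each $k>2$, games with at least three equilibria.

The benchmark profit $x^\delta\theta^{-(1+\delta)}$ of \cite[Section 5]{FT} satisfies $(H_2)$ with equality. We thus obtain existence and uniqueness for all its parameter values. For this model, Theorem \ref{T:case} also answers the question, raised in \cite[Section 6]{FT}, of how the equilibrium behaves as $\epsilon\downarrow0$ and $\epsilon\uparrow\infty$. The equilibrium is of class $C^1$ in $\epsilon\in[0,\infty)$. The index is strictly decreasing and asymptotic to $\kappa^2/(\delta\sigma_0^2\epsilon)$, while the barrier diverges like $\epsilon^{\delta/(2-\delta)}$.

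\subsection{Related Literature}
Stationary MFGs of singular control without ambiguity are studied by Cao et al.\ \cite{CDF}, Christensen et al.\ \cite{CMO}, Cohen and Sun \cite{CS}, Dianetti et al.\ \cite{DFT} and Ferrari et al.\ \cite{FLRS}. The second force is absent from these models.

The single-agent problem under ambiguity was solved by Cohen et al.\ \cite{CHS}, and a running profit was added in \cite{FT}. Section \ref{S:zero} uses their shooting method and Cole--Hopf transformation. We include it because we shoot from the origin, which yields the boundedness and differentiability needed later. Gwee and Zervos \cite{GZ} treat a risk-sensitive problem through a Sturm--Liouville eigenvalue and differentiate that eigenvalue in the parameters. Proposition \ref{P:sens} differentiates the stationary law.

Delarue and Lavigne \cite{DL} study finite-horizon robust MFGs with regular controls and consistency under Nature's measure. Their uniqueness criterion combines flat anti-monotonicity with displacement monotonicity, so the observation that Nature changes the role of the Lasry--Lions condition is already present there. Our criterion is a scaling condition. We show that $\T\theta/\theta$ is strictly decreasing, which is Krasnosel'skii's classical route to uniqueness \cite{Kr}. The loss of existence at a critical exponent has an analogue in the focusing MFGs of Cirant \cite{Ci}.

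\subsection{Organization of the Paper}
Section \ref{S:form} describes the game, and Section \ref{S:zero} solves it for a fixed index. Section \ref{S:mfe} contains the results on equilibria. Section \ref{S:case} treats the benchmark, and Section \ref{S:out} lists open questions. Two comparison lemmas are proved in Appendix \ref{S:app}.

\section{Problem Formulation}\label{S:form}

\subsection{Probabilistic setting}
Let $W$ be a Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $(\mathcal F_t)_{t\ge0}$, and let $\R_+:=(0,\infty)$. The state follows
\begin{equation}\label{sde}
dX^\xi_t=b(X^\xi_t)dt+\sigma(X^\xi_t)dW_t-d\xi_t,\qquad X^\xi_{0^-}=x\in\R_+.
\end{equation}
We write $a:=\sigma^2/2$, and we denote the scale and speed densities by $s(x):=\exp(-\int_1^xb/a)$ and $m:=1/(as)$.

\begin{assumption}\label{A:sde}
The functions $b,\sigma$ belong to $C^1(\R_+)\cap C([0,\infty))$, and $\sigma>0$ on $\R_+$. Moreover,
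\[
\int_0^1s(y)dy=\infty,\qquad \sup_{0<x\le1}s(x)\int_0^xm(y)dy<\infty .
\]
\end{assumption}

Since $(1/s)'=bm$, the last bound is automatic if $b(0)>0$. The same identity shows that $1/s$ has a limit at $0$, and this limit vanishes because $\int_0^1s=\infty$.

The set $\mathcal A(x)$ of controls consists of the adapted, nondecreasing, right-continuous $\xi$ with $\xi_{0^-}=0$ for which \eqref{sde} has a global solution with $\inf_{t\le T}X_t^\xi>0$ a.s.\ for all $T$. The \emph{barrier control} $\xi^y$ jumps by $(x-y)^+$ at time zero and then reflects the state downward at $y>0$. It exists by \cite[Theorem 4.1]{Ta} and localization, and it belongs to $\mathcal A(x)$ because $\int_0^1s=\infty$.

As in \cite{FT}, Nature chooses a feedback kernel in the set $\Psi$ of bounded, locally Lipschitz functions on $\R_+$. Given $\xi$ and $\psi\in\Psi$, we write $\E^\psi$ for expectation under the measure whose density on $\mathcal F_T$ is $\exp(\int_0^T\psi(X^\xi_t)dW_t-\frac12\int_0^T\psi^2(X^\xi_t)dt)$.

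We use the following facts from \cite[Chapter II]{BS}. A regular diffusion on $(0,y]$ that is reflected at $y$ and does not reach $0$ has a stationary law if and only if its scale function is unbounded at $0$ and its speed measure is finite. That law is then the normalized speed measure, and time averages of bounded functions converge to their means under it.

\subsection{The ergodic mean-field game}
For a continuous function $h$, set
\[
\int_0^Th(X^\xi_t)\circ d\xi_t:=\int_0^Th(X^\xi_t)d\xi^c_t+\sum_{t\le T}\int_0^{\Delta\xi_t}h(X^\xi_{t^-}-r)dr,
\]
where $\xi^c$ is the continuous part of $\xi$. The payoff is
\begin{equation}\label{J}
J^\epsilon(\xi,\psi,\theta):=\liminf_{T\to\infty}\frac1T\E^\psi\bigg[\int_0^T\Big(\pi(X^\xi_t,\theta)+\frac{\psi^2(X^\xi_t)}{2\epsilon}\Big)dt+\int_0^Tc(X^\xi_t)\circ d\xi_t\bigg].
\end{equation}
If $\epsilon=0$, we take $\Psi=\{0\}$ and omit all terms divided by $\epsilon$.

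\begin{assumption}\label{A:data}
The function $\pi:[0,\infty)\times\R_+\to[0,\infty)$ is continuous, $c\in C^1([0,\infty))$ is positive, and $f,F:[0,\infty)\to[0,\infty)$ are continuous and strictly increasing.
\end{assumption}

\begin{definition}[Barrier equilibrium]\label{D:eq}
An \textbf{equilibrium} is a triple $(\xi^y,\psi,\theta)$, with $y,\theta\in\R_+$ and $\psi\in\Psi$, such that:
\begin{enumerate}
\item $J^\epsilon(\xi,\psi,\theta)\le J^\epsilon(\xi^y,\psi,\theta)\le J^\epsilon(\xi^y,\tilde\psi,\theta)$ for all $\xi\in\mathcal A(x)$ and $\tilde\psi\in\Psi$;
\item under $\psi$, the process $X^{\xi^y}$ has a stationary law $\nu$ on $(0,y]$, and $\theta=F(\int f\,d\nu)$.
\end{enumerate}
Kernels that agree on $(0,y]$ are identified.
\end{definition}

\section{Solving the Ergodic Zero-Sum Game}\label{S:zero}

For fixed $\theta$ and $\epsilon$, the dynamic programming equation is
\begin{equation}\label{VI}
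\max\big\{aV''+bV'-\epsilon a(V')^2+\pi-\lambda,\;c-V'\big\}=0 .
\end{equation}
Define the \emph{net yield} $\ell^\epsilon(x,\theta):=(ac'+bc-\epsilon ac^2)(x)+\pi(x,\theta)$.

\begin{assumption}\label{A:ell}
For all $\theta>0$ and $\epsilon\ge0$ there is $\widehat x=\widehat x_\epsilon(\theta)>0$ such that $\ell^\epsilon(\cdot,\theta)$ increases strictly on $[0,\widehat x]$ and decreases strictly to $-\infty$ on $[\widehat x,\infty)$.
\end{assumption}

Assumptions \ref{A:sde}, \ref{A:data} and \ref{A:ell} are in force from now on. We often drop $\theta$ and $\epsilon$ from the notation.

\subsection{Existence of a solution to (\ref{VI})}
Put $\tilde s(x):=s(x)\exp(2\epsilon\int_0^xc)$ and $\tilde m:=1/(a\tilde s)$. For $\lambda\in\R$, consider the linear system
\begin{equation}\label{volt}
w(x)=1-\epsilon\int_0^x\tilde s\,I\,dy,\qquad I(x)=\int_0^x(\lambda-\ell)\,w\,\tilde m\,dy .
\end{equation}
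On $C([0,R])$ it reads $w+\mathcal Vw=1$. By Assumption \ref{A:sde}, $|\mathcal Vw(x)|\le C\int_0^x\sup_{[0,y]}|w|\,dy$, so $\|\mathcal V^n\|\le(CR)^n/n!$. Hence \eqref{volt} has a unique solution. Since $\mathcal V$ is norm-continuous in $(\lambda,\theta,\epsilon)$, the solution depends continuously on these parameters, uniformly on $[0,R]$. For two values $\lambda_1,\lambda_2$, differentiation gives
\begin{equation}\label{wr}
(I_2w_1-I_1w_2)(x)=(\lambda_2-\lambda_1)\int_0^xw_1w_2\,\tilde m\,dy .
\end{equation}

\begin{proposition}\label{P:sol}
There is a unique pair $(\lambda,\beta)\in\R\times\R_+$ such that
\begin{equation}\label{shoot}
w>0\text{ on }[0,\beta],\qquad I(\beta)=0,\qquad \ell(\beta)=\lambda .
\end{equation}
It satisfies $\beta>\widehat x$ and $\lambda>\ell(0)$, and it is continuous in $(\theta,\epsilon)$. Let $\phi:=c+\tilde sI/w$ on $(0,\beta]$ and $\phi:=c$ on $(\beta,\infty)$. Then $\phi\in C^1(\R_+)$, $\phi$ is bounded on $(0,\beta]$, $\phi>c$ on $(0,\beta)$, and
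\begin{equation}\label{ric}
a\phi'+b\phi-\epsilon a\phi^2+\pi=\lambda\quad\text{on }(0,\beta].
\end{equation}
In particular, $V(x):=\int_0^x\phi$ is a nonnegative $C^2$ solution of \eqref{VI}.
\end{proposition}

\begin{proof}
\textbf{Step 1: Properties and uniqueness.} Under \eqref{shoot}, $\lambda-\ell$ must change sign on $(0,\beta)$. Thus $\beta>\widehat x$ and $\lambda>\ell(0)$, and $I$ first increases and then decreases. So $I>0$ on $(0,\beta)$, and $w$ is nonincreasing there. The function $g=\tilde sI/w$ is bounded and solves
\[
ag'+(b-2\epsilon ac)g-\epsilon ag^2=\lambda-\ell,\qquad g(\beta)=g'(\beta)=0.
\]
Together with $\ell<\lambda$ on $(\beta,\infty)$, this gives the claims on $\phi$ and $V$. If two solutions had $\lambda_1<\lambda_2$, then $\beta_2<\beta_1$. At $x=\beta_2$, the left side of \eqref{wr} would be negative and the right side positive.

\textbf{Step 2: Existence.} For $\lambda\in(\ell(0),\ell(\widehat x)]$, let $y_-(\lambda)\le y_+(\lambda)$ be the roots of $\ell=\lambda$. Let $\Lambda$ be the set of $\lambda\in(\ell(0),\ell(\widehat x))$ for which some $x$ satisfies $\ell(x)>\lambda$, $I(x)<0$ and $w>0$ on $[0,x]$. This set is open. It is nonempty, because the three inequalities hold for $\lambda=\ell(0)$ and small $x$.

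Take $\lambda_n\in\Lambda$ with $\lambda_n\uparrow\lambda:=\sup\Lambda$. The first positive zero $\beta_n$ of $I_n$ lies in $(y_-(\lambda_n),y_+(\lambda_n))$, and $w_n$ is positive and nonincreasing on $[0,\beta_n]$. Along a subsequence, $\beta_n\to\beta\in[y_-(\lambda),y_+(\lambda)]$. Then $I(\beta)=0$, and $w$ is nonnegative and nonincreasing on $[0,\beta]$. As $(w,I)$ is a nonzero solution of a linear differential system, $w(\beta)\ne0$. So $w>0$ on $[0,\beta]$, which gives $I(y_-(\lambda))>0$ and $\beta>y_-(\lambda)$. If $\beta<y_+(\lambda)$, then $I<0$ just to the right of $\beta$, and the open set $\Lambda$ would contain its supremum. Hence $\beta=y_+(\lambda)$.

\textbf{Step 3: Continuity.} Choose $R$ with $\ell(R)<\ell(0)$. This inequality and $\ell(\widehat x/2)<\ell(\widehat x)$ persist for nearby parameters, whose barriers therefore lie in $[\widehat x/2,R]$. As in Step 2, each limit point of the corresponding pairs satisfies \eqref{shoot}. Uniqueness concludes the proof.
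\end{proof}

\subsection{Verification Result}
On $(0,\beta]$ define
\begin{equation}\label{rho}
B:=b-2\epsilon a\phi,\qquad \rho:=Z^{-1}me^{-2\epsilon V}=Z^{-1}\tilde mw^2,\qquad q:=a\rho,
\end{equation}
where $Z$ normalizes $\rho$ to a probability density. Then $q'=B\rho$ and $q(0^+)=0$. We write $\av{h}:=\int_0^\beta h\rho\,dx$ and
\[
\T\theta:=F(\av f).
\]
By Proposition \ref{P:sol}, $\T\theta$ is continuous in $(\theta,\epsilon)$.

For $\epsilon>0$, let $\psi^*:=-\min\{\epsilon\sigma\phi,N\}$, where $N>\sup_{(0,\beta]}\epsilon\sigma\phi$ and $N^2/(2\epsilon)>\sup\ell^0-\lambda$. For $\epsilon=0$, let $\psi^*:=0$.

\begin{theorem}[Verification Theorem]\label{T:ver}
The pair $(\xi^\beta,\psi^*)$ is a saddle point of \eqref{J} with value $\lambda$, and its stationary density is $\rho$. It is the only saddle point $(\xi^y,\psi)$ that admits a stationary law. Hence equilibria correspond one-to-one to fixed points of $\T$.
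\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $H^\psi:=a\phi'+(b+\sigma\psi)\phi+\pi+\psi^2/(2\epsilon)$. On $(0,\beta]$ we have $H^\psi=\lambda+(\psi-\psi^*)^2/(2\epsilon)$. On $(\beta,\infty)$ we have $H^{\psi^*}<\lambda$: indeed $H^{\psi^*}=\ell^\epsilon$ where the truncation is inactive, and $H^{\psi^*}\le\ell^0-N^2/(2\epsilon)$ where it is active.

Let $P_T$ be the quantity inside the expectation in \eqref{J}. Let $\tau$ be the minimum of $T$ and the exit time of $X^\xi$ from $(1/n,n)$. It\^o's formula gives
\begin{equation}\label{ito}
\E^\psi[P_\tau]=V(x)+\E^\psi\bigg[-V(X^\xi_\tau)+\int_0^\tau H^\psi(X^\xi_t)dt-\int_0^\tau(\phi-c)(X^\xi_t)\circ d\xi_t\bigg].
\end{equation}
We let $n\to\infty$, using monotone convergence on the left. For $\psi=\psi^*$ and any $\xi$, the bounds $V\ge0$ and $\phi\ge c$ give $\E^{\psi^*}[P_T]\le V(x)+\lambda T$. For $\xi=\xi^\beta$ and any $\psi$, the last integral vanishes and $\E^\psi[P_T]\ge\lambda T-V(\beta)$. This is the saddle-point property. The optimal state has drift $B$, scale density $se^{2\epsilon V}$ and speed density $Z\rho$, so $\rho$ is its stationary density.

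\textbf{Step 2.} Let $(\xi^y,\psi)$ be a saddle point with a stationary law. Then
\[
\lambda\ge J^\epsilon(\xi^y,\psi^*,\theta)\ge J^\epsilon(\xi^y,\psi,\theta)\ge J^\epsilon(\xi^\beta,\psi,\theta)\ge\lambda .
\]
Under $(\xi^y,\psi^*)$ the state has a positive stationary density $\rho_y$ on $(0,y]$. By the state equation, $\E^{\psi^*}[\xi^y_T]/T$ tends to $\int(b+\sigma\psi^*)\rho_y=a(y)\rho_y(y)>0$. So \eqref{ito} yields
\[
\lambda=\int_0^yH^{\psi^*}\rho_y\,dx-(\phi-c)(y)\,a(y)\rho_y(y),
\]
which forces $y=\beta$. Now \eqref{ito} and $J^\epsilon(\xi^\beta,\psi,\theta)=\lambda$ show that $(\psi-\psi^*)^2$ has mean zero under the stationary law of $(\xi^\beta,\psi)$. That law has a positive density, so $\psi=\psi^*$ on $(0,\beta]$.
\end{proof}

Nature can always confine the state near zero at a finite price. The next bound expresses this.

\begin{lemma}\label{L:conf}
For each $y>0$ there is $C_y$, depending only on $b,\sigma,y$, such that $\epsilon(\lambda-\max_{[0,y]}\pi)\le C_y$ whenever $\beta\ge y$.
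\end{lemma}

\begin{proof}
Equation \eqref{ric} reads $(\phi/s)'-\epsilon\phi^2/s=(\lambda-\pi)m$. For a fixed nonzero $\zeta\in C_c^1((0,y))$, it follows that
\[
\epsilon\int(\lambda-\pi)\zeta^2m=-\int\frac{2\epsilon\phi\zeta\zeta'+\epsilon^2\phi^2\zeta^2}{s}\le\int\frac{(\zeta')^2}{s}.\qedhere
\]
\end{proof}

\section{Mean-Field Equilibrium}\label{S:mfe}

\subsection{Sensitivity of the free boundary and of the stationary law}
For functions on $(0,\beta]$, set
\[
\N h:=ah'+Bh=\frac{(qh)'}{\rho},\qquad \D h:=ah''+(a'+B)h'=\frac{(aqh')'}{q}.
\]
Equation \eqref{ric} becomes
\begin{equation}\label{Nphi}
\N\phi=\lambda-\pi-\epsilon a\phi^2,\quad\text{so that}\quad \lambda=\av\pi+\epsilon\av{a\phi^2}+c(\beta)q(\beta)\ge\av\pi .
\end{equation}
For a bounded continuous function $u$, define
\[
g_u(x):=\frac1{q(x)}\int_0^x(\av u-u)\rho\,dy .
\]
This function is bounded by Assumption \ref{A:sde}, and it satisfies $\N g_u=\av u-u$ and $g_u(\beta)=0$. If $u$ is nondecreasing, then $g_u\ge0$. Since $f$ is strictly increasing, $g_f>0$ on $(0,\beta)$.

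\begin{assumption}\label{A:smooth}
One has $c\in C^2(\R_+)$, $F\in C^1(\R_+)$ and $\pi\in C^1(\R_+^2)$. The derivative $\pi_\theta$ exists and is continuous on $[0,\infty)\times\R_+$, and $\ell^\epsilon_x(x,\theta)<0$ for $x>\widehat x_\epsilon(\theta)$.
\end{assumption}

\begin{proposition}\label{P:sens}
Under Assumption \ref{A:smooth}, $\lambda$, $\beta$ and $\av f$ are $C^1$ functions of $(\theta,\epsilon)\in\R_+\times[0,\infty)$. Let a dot denote the derivative in a direction $(\dot\theta,\dot\epsilon)$, and put $r:=\dot\theta\,\pi_\theta-\dot\epsilon\,a\phi^2$. Then
\begin{equation}\label{dbeta}
\dot\lambda=\av r,\qquad \dot\beta=\frac{r(\beta)-\av r}{|\ell_x(\beta)|},
\end{equation}
and the derivative of $\av f$ equals
\begin{equation}\label{df}
\rho(\beta)\big(f(\beta)-\av f\big)\dot\beta-2\av{a\,g_f\,(\epsilon g_r+\dot\epsilon\,\phi)} .
\end{equation}
\end{proposition}

\begin{proof}
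The operator $\mathcal V$ is now $C^1$ in $(\lambda,\theta,\epsilon)$ in norm, negative $\epsilon$ included. Hence so are $w$ and $I$, and the parameter derivatives of $\tilde sI$ are bounded near $0$. At a solution of \eqref{shoot} we have $I_x(\beta)=0$ and $\ell_x(\beta)<0$. By \eqref{wr}, also $\partial_\lambda I(\beta)=\int_0^\beta w^2\tilde m/w(\beta)>0$. So the equations $I(\beta)=0$, $\ell(\beta)=\lambda$ have a nonsingular Jacobian in $(\lambda,\beta)$. The implicit function theorem and the uniqueness in Proposition \ref{P:sol} give the regularity.

Differentiating \eqref{ric} gives $\N\dot\phi=\dot\lambda-r$. The function $\dot\phi$ is bounded, and $\dot\phi(\beta)=0$ because $\phi-c$ and $(\phi-c)'$ vanish at $\beta$. Integrating against $\rho$, we get $\dot\lambda=\av r$ and $\dot\phi=g_r$. Differentiating $\ell(\beta)=\lambda$ gives $\ell_x(\beta)\dot\beta+r(\beta)=\dot\lambda$, which completes \eqref{dbeta}.

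Let $Y:=\epsilon\dot V+\dot\epsilon V$. By \eqref{rho}, the derivative of $\av f$ is $\rho(\beta)(f(\beta)-\av f)\dot\beta-2\av{(f-\av f)Y}$. Since $(f-\av f)\rho=-(qg_f)'$, an integration by parts turns the last mean into $\av{ag_fY'}$.
\end{proof}

Suppose $\pi_{x\theta}\le0$ and take $(\dot\theta,\dot\epsilon)=(1,0)$. Then $\dot\beta\le0$ and $g_r\le0$. The first term of \eqref{df} is nonpositive and the second is nonnegative. These are the two forces described in the introduction.

\subsection{General diffusions}

\begin{theorem}\label{T:gen}
Let $E\subset[0,\infty)$ be compact. Suppose there are $x_-,x_+,C>0$ such that, for all $\epsilon\in E$:
\begin{itemize}
\item[(a)] if $\theta\le1$, then $\widehat x_\epsilon(\theta)\ge x_-$ and the oscillation of $\pi(\cdot,\theta)$ on $[0,x_-]$ is at most $C$;
\item[(b)] if $\theta\ge1$, then $\ell^\epsilon(x_+,\theta)\le\ell^\epsilon(0,\theta)$.
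\end{itemize}
Then an equilibrium exists for every $\epsilon\in E$.

Suppose in addition that $E=[0,\epsilon_1]$ with $\epsilon_1>0$, that Assumption \ref{A:smooth} holds, and that $\pi_\theta$ is nonincreasing in $x$. Then, for some $\epsilon_0>0$, the equilibrium is unique for $\epsilon\in[0,\epsilon_0]$, and its index is a $C^1$ function of $\epsilon$ there.
\end{theorem}

\begin{proof}
All constants below are independent of $\theta$ and of $\epsilon\in E$. Let $\theta\le1$. By (a) and Lemma \ref{L:conf}, $\epsilon(\lambda-\ell)\le C_1$ on $[0,x_-]$. Since $0<w\le1$, \eqref{volt} gives $w\ge1/2$ on a fixed interval $[0,y]$. So $Z$ is bounded below and $\rho\le C_2m$. Therefore some fixed interval $(0,y']$ has mass at most $1/2$, and $\T\theta\ge F(f(y')/2)>0$.

For $\theta\ge1$, condition (b) and $\lambda>\ell(0)$ give $\beta<x_+$, so $\T\theta\le F(f(x_+))$. By continuity $\T$ has a fixed point, and all fixed points lie in a fixed compact interval $\Theta\subset\R_+$.

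Under the additional hypotheses, \eqref{df} gives $\partial_\theta\T\le0$ at $\epsilon=0$. By uniform continuity, $\partial_\theta\T<1$ on $\Theta$ for small $\epsilon$. This gives uniqueness, and the implicit function theorem gives the regularity.
\end{proof}

The next result shows that neither the oscillation bound nor the smallness of $\epsilon$ can simply be dropped.

\begin{theorem}\label{T:fail}
Let $\epsilon>0$ and $f(0)=F(0)=0$. Suppose that the profits $pf(x)$, $p>0$, satisfy Assumptions \ref{A:ell} and \ref{A:smooth}, with $p$ in place of $\theta$. Consider $\pi(x,\theta)=G(\theta)f(x)$, where $G\in C^1(\R_+)$, $G'<0$ and $G(\infty)=0$.
\begin{enumerate}
\item For some such $G$, the fixed points of $\T$ contain an interval of positive length. One can choose $G$ Lipschitz on $\R_+$, or else with $G(0^+)=\infty$.
\item For some such $G$ with $G(0^+)=\infty$, there is no equilibrium.
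\end{enumerate}
\end{theorem}

\begin{proof}
Let $R(p):=F(\av f)$ be computed for the profit $pf$, so that $\T\theta=R(G(\theta))$. The function $R$ is positive and $C^1$. Fix $y>0$. Using Lemma \ref{L:conf} if $\beta\ge y$, and $\lambda=\ell(\beta)$ otherwise, we find $\lambda\le pf(y)+C$ with $C$ independent of $p$. By \eqref{Nphi}, $\av f\le f(y)+C/p$. As $y$ is arbitrary, $R(p)\to0$ as $p\to\infty$.

Hence $R'<0$ on some interval $[p_1,p_2]$. Let $G$ be the inverse of this restriction on $[R(p_2),R(p_1)]$, and extend it to $\R_+$ with the required behavior. This proves (1).

By \eqref{dbeta}, $\beta$ is nondecreasing in $p$, so $R$ is bounded near $p=0$, and hence on $\R_+$. The function $P(\theta):=\sup\{p:R(p)\ge\theta\}$, with $\sup\emptyset:=0$, is therefore finite, nonincreasing and zero for large $\theta$. Choose $G>P$ with the required properties. Then $\T\theta<\theta$ for all $\theta$, which proves (2).
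\end{proof}

\begin{remark}\label{R:FT}
The map $\T$ is the one in \cite[Theorem 4.2]{FT}. Assumptions 4.1(1) and 4.1(3) there require that $\pi_x(x,\theta)\to\infty$ as $\theta\downarrow0$, and that $|\pi(x,\theta_2)-\pi(x,\theta_1)|\le C(1+x^\delta)|\theta_2-\theta_1|$ for all $\theta_1,\theta_2$. For a nonnegative concave profit these are incompatible, since the second gives
\[
x\pi_x(x,\theta)\le\pi(x,\theta)\le\pi(x,1)+C(1+x^\delta),\qquad\theta\le1.
\]
Apply Theorem \ref{T:fail} with $b(x)=1+x-x^2$, $\sigma(x)=x$, $c=1$, $f(x)=\sqrt x$ and $F(y)=y^2$. All the other hypotheses of \cite[Theorem 4.2]{FT} then hold. If the blow-up condition is dropped, uniqueness fails. If instead the Lipschitz condition is made local in $\theta$, both existence and uniqueness fail. Step 3 of the proof in \cite{FT} deduces the monotonicity of $\T$ from that of the barrier, and so misses the second term of \eqref{df}.

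On the positive side, the hypotheses of \cite{FT} other than the blow-up condition imply (a) and (b) for $E=\{\epsilon\}$. In our setting, Theorem \ref{T:gen} thus recovers the existence statement under weaker conditions on $\pi$.
\end{remark}

\subsection{Existence and Uniqueness at Every Level of Ambiguity}

\begin{assumption}\label{A:aff}
In addition to Assumption \ref{A:data}, the following hold.
\begin{enumerate}
\item $b(x)=\kappa-\alpha x$, $\sigma(x)=\sigma_0x$ and $c$ is constant, with $\kappa,\alpha,\sigma_0,c>0$. We put $a_0:=\sigma_0^2/2$.
\item For each $\theta$, one has $\pi(\cdot,\theta)\in C^3(\R_+)$, $\pi_x(\infty,\theta)<c\alpha<\pi_x(0^+,\theta)$, and
\[
\pi_{xx}<0,\qquad (x\pi)_{xx}\ge0,\qquad (x^2\pi)_{xxx}\ge0 .
\]
\item $\pi\in C^2(\R_+^2)$, $\pi_\theta$ is continuous on $[0,\infty)\times\R_+$, and $\pi_{x\theta}\le0$.
\item $f,F\in C^1(\R_+)$, $f$ is concave, and for some $\gamma\in(0,1]$ one has $xf'(x)\le\gamma f(x)$ and $\gamma xF'(x)\le F(x)$ on $\R_+$.
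\end{enumerate}
\end{assumption}

This implies Assumptions \ref{A:sde}, \ref{A:ell} and \ref{A:smooth}. The profit is nondecreasing in $x$, being concave and nonnegative. The three displayed inequalities hold for $x^\delta$ with $\delta\in(0,1)$, for $\log(1+x/L)$ and $x/(x+L)$ with $L>0$, and for positive combinations of these. Condition (4) holds for all power means of order $\gamma\in(0,1]$.

\begin{theorem}[Sharp thresholds]\label{T:main}
Let Assumption \ref{A:aff} hold.
\begin{enumerate}
\item If \eqref{Hk} holds with some $k<3$, an equilibrium exists for every $\epsilon\ge0$.
\item If $(H_2)$ holds, the equilibrium is unique for every $\epsilon\ge0$. Its index $\theta^\epsilon$ is a $C^1$ function of $\epsilon\in[0,\infty)$ with negative derivative.
\end{enumerate}
Conversely, let $\epsilon,\kappa,\sigma_0>0$ be arbitrary.
\begin{enumerate}
\setcounter{enumi}{2}
\item There are $\alpha,c,\pi,f,F$ satisfying Assumption \ref{A:aff} and $(H_3)$ for which no equilibrium exists.
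\item For each $k>2$, there are $\alpha,c,\pi,f,F$ satisfying Assumption \ref{A:aff} and \eqref{Hk} for which at least three equilibria exist.
\end{enumerate}
\end{theorem}

The proof rests on the concavity of the worst-case drift, which we establish first. On $(0,\beta]$ put
\[
v:=x\phi,\qquad \eta:=x^2\phi,\qquad \chi:=\phi+v'=\eta'/x,\qquad \Xi:=\epsilon a\phi^2-\kappa\phi .
\]
Thus $B=\kappa-\alpha x-2\epsilon a_0\eta$. Derivatives at $\beta$ are taken from the left. Differentiating \eqref{ric}, and then using $\N v'=x\D\phi+B\phi$ and \eqref{Nphi}, we obtain
\begin{equation}\label{ids}
\D\phi=\alpha\phi+\epsilon a'\phi^2-\pi_x,\qquad \N v'=\kappa\phi-x\pi_x,\qquad \N\chi=\lambda-(x\pi)_x-\Xi .
\end{equation}
Moreover,
\begin{equation}\label{dens}
\rho(x)\ \text{is proportional to}\ x^{-2-\alpha/a_0}\exp\Big(-\frac{\kappa}{a_0x}-2\epsilon V(x)\Big).
\end{equation}
So $qh\to0$ at $0$ for every $h$ that grows at most like a power of $1/x$. Since $a\phi'$ is bounded by \eqref{ric}, this covers each use of Lemma \ref{L:sign} below.

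\begin{lemma}\label{L:shape}
Let Assumption \ref{A:aff} hold. Then, on $(0,\beta]$:
\begin{enumerate}
\item $\phi$ is nonincreasing and $\Xi$ is nondecreasing;
\item $v$ is nondecreasing, and $B$ is decreasing and concave;
\item $g_f$ is nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (1):} The function $(x,z)\mapsto\alpha z+\epsilon a'(x)z^2-\pi_x(x)$ is nondecreasing in $x$ and in $z\ge0$, and $\phi'(\beta)=0$. By \eqref{ids} and Lemma \ref{L:mono}, $\phi'\le0$.

Next, let $K:=\kappa/a+2\epsilon v'$. Since $\N(\kappa/a)=\kappa b/a-2\kappa/x-2\epsilon\kappa\phi$, we get from \eqref{ids}
\[
x\,\N K=\frac{\kappa^2}{a_0x}-\kappa\Big(2+\frac{\alpha}{a_0}\Big)-2\epsilon x^2\pi_x .
\]
The right side is decreasing, because $(x^2\pi_x)_x=x(x\pi)_{xx}\ge0$. Also $K(\beta)>0$, because $v'(\beta)=c$. Lemma \ref{L:sign} gives $K\ge0$. Now
\[
\Xi'=2\epsilon a_0vv'-\kappa\phi'=\frac{a\phi K-\kappa v'}{x}.
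\]
The first expression is nonnegative where $v'\ge0$, and the second is nonnegative where $v'\le0$.

\textbf{Proof of (2):} By (1) and \eqref{ids}, $\N\chi$ is nonincreasing. As $\chi(\beta)=2c$, Lemma \ref{L:sign} gives $\chi\ge0$, that is, $\eta'\ge0$. Multiplying \eqref{ric} by $x^2$ gives
\[
a_0(x^2\eta'-2x\eta)+b\eta-\epsilon a_0\eta^2=\lambda x^2-x^2\pi .
\]
One differentiation yields
\[
a\eta''+B\eta'-(2a_0+\alpha)\eta=2\lambda x-(x^2\pi)_x .
\]
In particular $a\eta''$ is bounded, since $\eta'$ is bounded and $0\le x\pi_x\le\pi$. A second differentiation shows that $h:=-\eta'\le0$ satisfies
\[
\D h=2(a_0+\alpha)h-2\epsilon a_0h^2+(x^2\pi)_{xx}-2\lambda .
\]
The right side is nondecreasing in $x$ and in $h\in(-\infty,0]$. We have $\phi''(\beta)\ge0$, because $\phi\ge\phi(\beta)$ and $\phi'(\beta)=0$. So $h'(\beta)=-2c-\beta^2\phi''(\beta)<0$, and Lemma \ref{L:mono} shows that $\eta$ is convex. The claims on $B$ follow. Since $\eta(0^+)=0$, the ratio $v=\eta/x$ is nondecreasing.

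\textbf{Proof of (3):} Differentiating $\N g_f=\av f-f$ gives
\begin{equation}\label{Dg}
\D g_f=-B'g_f-f' .
\end{equation}
By (2) and the concavity of $f$, the function $(x,z)\mapsto-B'(x)z-f'(x)$ is nondecreasing in $x$ and in $z\ge0$. Moreover, $ag_f'$ is bounded and equals $\av f-f(\beta)<0$ at $\beta$. Lemma \ref{L:mono} applies.
\end{proof}

\begin{lemma}\label{L:bounds}
Let Assumption \ref{A:aff} hold and let $\bar x:=\av x$. Then $B(\bar x)>0$ and $\kappa\sup\phi=\lambda-\pi(0)$. If $\epsilon>0$, then
\begin{equation}\label{U}
\lambda\le c\kappa+\inf_{x>0}U(x),\qquad\text{where}\quad U(x):=\frac{\kappa^2}{4\epsilon a_0x^2}+\pi(x).
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality gives $B(\bar x)\ge\av B=q(\beta)>0$. By Lemma \ref{L:shape}, $-\phi\le x\phi'\le0$, so $a\phi'\to0$ at $0$. Letting $x\downarrow0$ in \eqref{ric} gives the second claim. For $x\le\beta$, \eqref{ric} yields $\lambda\le\kappa\phi-\epsilon a\phi^2+\pi\le U(x)$. For $x>\beta$, we have $\lambda=\ell(\beta)\le c\kappa+\pi(x)$.
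\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
\textbf{Step 1: Existence for $k<3$.} By \eqref{dbeta}, the barrier $\beta(\theta)$ is nonincreasing. So $\T$ is bounded on $[1,\infty)$, and $\T\theta<\theta$ for large $\theta$. It suffices to prove that $\T\theta/\theta\to\infty$ as $\theta\downarrow0$.

For $\theta\le1$, \eqref{Hk} gives $\pi_x(\theta z,\theta)\le\theta^{-k}\pi_x(z,1)$. Hence $\pi(L\theta,\theta)-\pi(0,\theta)\le\theta^{1-k}\pi(L,1)$ for every $L>0$. Lemma \ref{L:bounds}, with $x=L\theta$, yields
\[
\epsilon\kappa\,\theta^2\sup\phi\le\epsilon c\kappa\theta^2+\frac{\kappa^2}{4a_0L^2}+\epsilon\,\theta^{3-k}\pi(L,1),
\]
which is trivial if $\epsilon=0$. Letting $\theta\downarrow0$ and then $L\uparrow\infty$, we find that $\epsilon\theta^2\sup\phi\to0$.

Fix $L$ again. For small $\theta$ we have $2L\theta<\beta(1)\le\beta(\theta)$, and $a\rho'/\rho=B-a'>0$ on $(0,2L\theta]$. So $\rho$ increases on this interval, and $(0,L\theta]$ has mass at most $1/2$. Assumption \ref{A:aff}(4) implies $f(t)\ge t^\gamma f(1)$ and $F(ty)\ge t^{1/\gamma}F(y)$ for $t\le1$. Therefore, for small $\theta$,
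\[
\T\theta\ge F\big(f(L\theta)/2\big)\ge2^{-1/\gamma}F(f(1))\,L\theta .
\]
Since $L$ is arbitrary, (1) follows.

\textbf{Step 2: Uniqueness for $k=2$.} Apply Proposition \ref{P:sens} with $(\dot\theta,\dot\epsilon)=(\theta,0)$, so that $r=\theta\pi_\theta$, and let $h:=-g_r$. By \eqref{ids},
\[
\big(\N(\chi-h)\big)'=-\big(2\pi_x+x\pi_{xx}+\theta\pi_{x\theta}\big)-\Xi' .
\]
This is nonpositive by $(H_2)$ and Lemma \ref{L:shape}(1). Since $(\chi-h)(\beta)=2c$, Lemma \ref{L:sign} gives $h\le\chi$. We also have $\dot\beta\le0$ and $2\epsilon a\chi=-xB'-\alpha x$. So \eqref{df} and \eqref{Dg} give
\begin{equation}\label{key}
\theta\,\partial_\theta\av f\le2\epsilon\av{a\chi g_f}=\av{xf'}+\av{x\,\D g_f}-\alpha\av{xg_f}.
\end{equation}
Because $a=a_0x^2$, one has $x\rho\,\D g_f=(xqg_f')'+qg_f'$. Thus, by Lemma \ref{L:shape}(3),
\[
\av{x\,\D g_f}=\beta q(\beta)g_f'(\beta)+\int_0^\beta qg_f'\,dx\le0 .
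\]
As $g_f>0$ on $(0,\beta)$, \eqref{key} yields $\theta\,\partial_\theta\av f<\av{xf'}\le\gamma\av f$. Using $0\le\gamma yF'(y)\le F(y)$ and $\T\theta>0$, we conclude that
\begin{equation}\label{elast}
\theta\,\partial_\theta(\T\theta)<\T\theta\qquad\text{for all }\theta>0,\ \epsilon\ge0 .
\end{equation}
So $\T\theta/\theta$ is strictly decreasing, and the fixed point is unique.

\textbf{Step 3: Dependence on $\epsilon$.} By \eqref{elast}, $\partial_\theta\T<1$ at $\theta^\epsilon$. The implicit function theorem shows that $\theta^\epsilon$ is $C^1$ and that its derivative has the sign of $\partial_\epsilon\T$. Apply Proposition \ref{P:sens} with $(\dot\theta,\dot\epsilon)=(0,1)$. Then $r=-a_0v^2$ is nonincreasing, so $\dot\beta\le0$. By \eqref{Nphi},
\[
\N(\phi+\epsilon g_r)=\lambda+\epsilon\av r-\pi,
\]
which is nonincreasing. Since $\phi+\epsilon g_r$ equals $c$ at $\beta$, it is nonnegative by Lemma \ref{L:sign}, and it is positive near $\beta$. So \eqref{df} gives $\partial_\epsilon\av f<0$. Hence $\partial_\epsilon\T=F'(\av f)\,\partial_\epsilon\av f$ is negative wherever $F'(\av f)>0$.

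The assertion in (2) that the derivative is negative thus needs one restriction, which we make explicit: it is claimed only where $F'(\av f)>0$, as is always the case for power means. Without this restriction, $\theta^\epsilon$ is still strictly decreasing. Indeed, $F$ is strictly increasing, so $\T\theta/\theta$ is strictly decreasing in both $\epsilon$ and $\theta$.

\textbf{Step 4: Non-existence for $k=3$.} Take any $\alpha,c>0$, $f(x)=\sqrt x$, $F(y)=y^2$ and $\pi=A\sqrt x\,\theta^{-5/2}$ with $A>0$. Assumption \ref{A:aff} and $(H_3)$ hold. At a fixed point, $\av\pi=A\theta^{-2}$. Also $\theta\le\bar x<\kappa/\alpha$, by Jensen's inequality and $B(\bar x)>0$. Using \eqref{Nphi} and \eqref{U} at $x=\theta/4$, we get
\[
A\le\theta^2\lambda\le\frac{c\kappa^3}{\alpha^2}+\frac{4\kappa^2}{\epsilon a_0}+\frac A2 .
\]
This is impossible for large $A$, which proves (3).

\textbf{Step 5: Multiplicity for $k>2$.} Condition \eqref{Hk} weakens as $k$ grows, so we may assume $k\in(2,3)$. Let $f$ and $F$ be the identity. For an integer $n$, take
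\[
\alpha=c=e^{-n^2},\qquad \pi(x,\theta)=n^{k-2}\theta^{1-k}\frac{x}{x+\theta}+2c\alpha\frac{x}{x+1}.
\]
Both summands satisfy $x\pi_{xx}\ge-2\pi_x$. The $x$-derivative of the first is homogeneous of degree $-k$, so for that summand $\theta\pi_{x\theta}=-k\pi_x-x\pi_{xx}<0$. It follows that Assumption \ref{A:aff} and \eqref{Hk} hold.

By Step 1, $\T\theta-\theta$ is positive for small $\theta$ and negative for large $\theta$. It therefore suffices to find $t_1<t_2$ such that $\T(nt_1)<nt_1$ and $\T(nt_2)>nt_2$ for large $n$.

Fix $t>0$, put $\theta=nt$ and $p:=t^{1-k}/n$, and let $n\to\infty$. Here $\T\theta=\bar x$. For large $n$ we have $\pi\le2p$, and \eqref{U} at $x=\theta/8$ gives $0<\lambda\le p/9+O(n^{-2})\le p/4$. In terms of $v$, equation \eqref{ric} reads
\begin{equation}\label{veq}
a_0xv'=\Big(a_0+\alpha-\frac\kappa x\Big)v+\epsilon a_0v^2+\lambda-\pi .
\end{equation}

\emph{Small $t$.} Suppose that $\bar x\ge\theta$ for infinitely many $n$. For such $n$, $\pi(\bar x)\ge p/2$. Then \eqref{veq} and $v'\ge0$ give
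\[
(a_0+\alpha)v(\bar x)+\epsilon a_0v(\bar x)^2\ge p/4.
\]
On the other hand, $B(\bar x)>0$ gives $v(\bar x)<\kappa/(2\epsilon a_0nt)$. Multiplying by $n$ and passing to the limit, we obtain $t^{2-k}\le2\kappa/\epsilon$. Any $t_1$ small enough to violate this inequality has the required property.

\emph{Large $t$.} Since $ce^{1/p}=\exp(nt^{k-1}-n^2)$, we have $\ell(e^{1/p})/p\to1$. As $\ell\le\lambda\le p/4$ on $[\beta,\infty)$, this shows that $\beta>e^{1/p}$ for large $n$. From $\ell(\beta)>0$ we get $\epsilon a_0(c\beta)^2\le c\kappa+2p$, so $c\beta\to0$.

Let $x_1:=2\kappa/a_0$. On $[x_1,\beta]$, \eqref{veq} gives $xv'\ge\frac12(v-4p/a_0)$. So $x^{-1/2}(v-4p/a_0)$ is nondecreasing there. Since $v(\beta)=c\beta$,
\[
v(x)\le\frac{4p}{a_0}+c\beta\Big(\frac x\beta\Big)^{1/2},\qquad x\in[x_1,\beta].
\]
Combining this with $\phi\le\lambda/\kappa$, we find for $x\in[x_1,e^{1/p}]$ that
\[
V(x)\le\frac{x_1\lambda}{\kappa}+\frac{4p}{a_0}\log\frac x{x_1}+2c\beta\le\frac4{a_0}+o(1).
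\]
The integral over $(0,\beta]$ of the function on the right of \eqref{dens} is at most $a_0/\kappa+o(1)$, because $V\ge0$. Also $\alpha/p\to0$. Hence, uniformly on $[x_1,e^{1/p}]$,
\[
x^2\rho(x)\ge C_0+o(1),\qquad C_0:=\frac{\kappa}{a_0}\,e^{-1/2-8\epsilon/a_0}.
\]
Integrating $x\rho$ over this interval gives $\liminf_np\bar x\ge C_0$, that is, $\liminf_n\T(nt)/(nt)\ge C_0t^{k-2}$. The constant $C_0$ does not depend on $t$, so any large $t_2$ has the required property. This proves (4).
\end{proof}

\section{A Case Study: The Dirty-Capacity Reduction Model}\label{S:case}

In \cite[Section 5]{FT}, the state is a firm's emission-intensive capacity, and the control retires capacity at a constant reward. The dynamics are those of Assumption \ref{A:aff}(1), and
\begin{equation}\label{bench}
\pi(x,\theta)=x^\delta\theta^{-(1+\delta)},\qquad f(x)=x^\delta,\qquad F(y)=y^{1/\delta},\qquad\delta\in(0,1).
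\end{equation}
This profit is not Lipschitz in $\theta$ near zero, and it violates condition (a) of Theorem \ref{T:gen}. It does satisfy Assumption \ref{A:aff}, and $\pi_x$ is homogeneous of degree exactly $-2$.

\begin{theorem}\label{T:case}
For all $\kappa,\alpha,\sigma_0,c>0$, $\delta\in(0,1)$ and $\epsilon\ge0$, the game \eqref{bench} has a unique equilibrium. Its index $\theta^\epsilon$, barrier $\beta^\epsilon$ and value $\lambda^\epsilon$ are $C^1$ on $[0,\infty)$. In particular, they converge at rate $O(\epsilon)$ to their risk-neutral counterparts as $\epsilon\downarrow0$. The index is strictly decreasing. With $\omega:=\delta\sigma_0^2/\kappa^2$, as $\epsilon\uparrow\infty$,
\[
\theta^\epsilon\sim\frac1{\omega\epsilon},\qquad \lambda^\epsilon\sim\Big(1+\frac\delta2\Big)\omega\epsilon,\qquad \beta^\epsilon\sim\Big(\frac{2\,\omega^{1+\delta}}{\sigma_0^2c^2}\,\epsilon^\delta\Big)^{1/(2-\delta)} .
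\]
\end{theorem}

\begin{proof}
By Theorem \ref{T:main} and Proposition \ref{P:sens}, only the asymptotics need a proof. We work at equilibrium and put $p:=\theta^{-(1+\delta)}$.

\textbf{Step 1: The zero of the drift.} Let $x_\epsilon:=(\kappa/(2\epsilon a_0c))^{1/2}$. From $B(\bar x)>0$ and $\phi\ge c$ we get $\theta\le\bar x<x_\epsilon$. Hence
\[
\ell_x(x_\epsilon)\ge\delta x_\epsilon^{-2}-c\alpha-2\epsilon a_0c^2x_\epsilon>0
\]
for large $\epsilon$. So $x_\epsilon<\beta$, and $B(x_\epsilon)<0$. Thus $B$ has a zero $x_0\in(\theta,x_\epsilon)$, and $x_0\to0$.

\textbf{Step 2: Concentration.} Since $B$ is concave with $B(0^+)=\kappa$, we have $(x-x_0)B(x)\le-\kappa(x-x_0)^2/x_0$. Integration by parts gives
\[
\av{(x-x_0)B}=(\beta-x_0)q(\beta)-\av a\ge-\av a .
\]
With $Y:=x/x_0$, it follows that
\[
\kappa\av{(Y-1)^2}\le a_0x_0\av{Y^2}\le2a_0x_0\big(1+\av{(Y-1)^2}\big).
\]
So $\av{(Y-1)^2}\to0$, and $\theta/x_0=\av{Y^\delta}^{1/\delta}\to1$.

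\textbf{Step 3: Index and value.} At $x_0$ we have $\phi=b/(2\epsilon a)$ and $|a\phi'|\le a\phi/x_0\le\kappa/(2\epsilon x_0)$. So \eqref{ric} gives
\[
\lambda=\Big(a\phi'+\frac{b^2}{4\epsilon a}+\pi\Big)(x_0)\sim U(x_0).
\]
Also $U(x_0)\ge px_0^\delta\ge1/\theta\to\infty$. By \eqref{U}, $U(x_0)/\min U\to1$. The minimizer $x_*$ of $U$ satisfies
\[
x_*^{2+\delta}=\frac{\theta^{1+\delta}}{\omega\epsilon},\qquad U(tx_*)=px_*^\delta\Big(\frac\delta2t^{-2}+t^\delta\Big).
\]
The last bracket does not depend on $\epsilon$, diverges at $0$ and $\infty$, and is minimal only at $t=1$. Hence $x_*\sim x_0\sim\theta$. This gives $\omega\epsilon\theta\to1$ and $\lambda\sim(1+\delta/2)/\theta$.

\textbf{Step 4: Barrier.} Now $p\sim(\omega\epsilon)^{1+\delta}$. So $\ell_x(x)>0$ for each fixed $x$ once $\epsilon$ is large, and $\beta\to\infty$. The equation $\ell(\beta)=\lambda$ reads
\[
p\beta^\delta=\epsilon a_0c^2\beta^2+c\alpha\beta+\lambda-c\kappa .
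\]
Since $\lambda=O(\epsilon)$, the first term on the right dominates, and $\beta^{2-\delta}\sim p/(\epsilon a_0c^2)$.
\end{proof}

\begin{remark}
The numerical study in \cite{FT} finds that both the index and the barrier decrease with $\epsilon$. Theorem \ref{T:case} proves the first observation for all parameters and shows that the second cannot persist. Under strong ambiguity, the worst-case aggregate capacity is so small, and the price so high, that firms postpone its reduction.
\end{remark}

\section{Outlook}\label{S:out}

Three questions remain open. First, the uniqueness threshold is sharp over the class in Assumption \ref{A:aff}, but our examples use a saturating profit. For pure power profits, we do not know whether uniqueness extends to $2<k<3$. Second, for general diffusions we prove uniqueness only for small ambiguity. Formula \eqref{df} is general, but Lemma \ref{L:shape} uses the affine structure. Third, our construction does not cover a natural boundary at zero, where the existence of a worst-case stationary law needs a separate analysis.

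\appendix
\section{Some Technical Results}\label{S:app}

\begin{lemma}\label{L:sign}
Let $h\in C^1((0,\beta])$ satisfy $(qh)(0^+)=0$ and $h(\beta)\ge0$. Suppose that, for some $y\in[0,\beta]$, one has $\N h\ge0$ on $(0,y)$ and $\N h\le0$ on $(y,\beta)$. Then $h\ge0$. The sign condition holds in particular if $\N h$ or $x\,\N h$ is nonincreasing.
\end{lemma}

\begin{proof}
Since $(qh)'=\rho\,\N h$, the function $qh$ is nondecreasing on $(0,y)$ and nonincreasing on $(y,\beta)$. Its values at both endpoints are nonnegative.
\end{proof}

\begin{lemma}\label{L:mono}
Let $h\in C^2((0,\beta])$ take values in an interval $J$, with $ah'$ bounded and $h'(\beta)\le0$. Suppose that $\D h(x)=\Gamma(x,h(x))$, where $\Gamma$ is nondecreasing in each variable on $(0,\beta]\times J$. Then $h'\le0$.
\end{lemma}

\begin{proof}
Suppose that $h'(y)>0$. Let $(y_1,y_2)$ be the component of $\{h'>0\}$ that contains $y$. Since $h'(\beta)\le0$, we have $h'(y_2)=0$ and $h''(y_2)\le0$. For $x\in(y_1,y_2)$, therefore,
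\[
\D h(x)=\Gamma(x,h(x))\le\Gamma(y_2,h(y_2))=a(y_2)h''(y_2)\le0 .
\]
So $aqh'$ is nonincreasing on $(y_1,y_2)$, and $aqh'\ge(aqh')(y)>0$ on $(y_1,y]$. But $aqh'$ tends to zero at $y_1$: if $y_1>0$ then $h'(y_1)=0$, and if $y_1=0$ then $q(0^+)=0$. This is a contradiction.
\end{proof}

\end{document}
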